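\documentclass[11pt]{article}
\usepackage{algorithm,algpseudocode,amsmath,amssymb,amsthm,bm,fullpage}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\G{\mathcal{G}}
\def\M{\mathcal{M}}
\def\U{\mathcal{U}}
\def\N{\mathcal{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\begin{document}

\title{Robust Multi-Dimensional Scaling When Almost All Distances Are Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study robust multi-dimensional scaling (RMDS) of $n$ points when each distance is measured correctly with probability $q$, and is otherwise replaced by an independent random value. We give a polynomial-time algorithm that localizes any nondegenerate configuration once $q\geq C/\sqrt{n}$. It identifies every outlier when the inliers are exact, and attains the minimax error when they are noisy. Exhaustive search succeeds down to $q=C\log n/n$. However, in every dimension $r\geq3$, we prove that for $q\leq n^{-1/2-\epsilon}$ no estimator of coordinate degree $n^{c\epsilon}$ is asymptotically better than a constant guess, even if the inliers have infinite precision. Distance geometry in a fixed dimension thus has a statistical-computational gap in the low-degree sense, and the algorithm attains the critical exponent. A polynomial gap also holds in the plane.
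\end{abstract}

\section{Introduction}

Multi-dimensional scaling (MDS) turns a table of pairwise distances into a configuration of points. It is a basic step in sensor localization and molecular structure determination \cite{Dokmanic}. Classic MDS can be ruined by a few grossly wrong distances \cite{Cayton}, and the robust multi-dimensional scaling (RMDS) problem asks for a reconstruction despite such outliers. We address its most basic quantitative question: how many of the distances have to be correct?

Methods for RMDS include sparsity penalties \cite{Forero}, constrained matrix optimization \cite{Kong}, and the detection of broken triangles \cite{Blouvshtein}. Deng and Wang \cite{DengWang} alternate classic MDS with hard thresholding at a decaying level. They prove linear convergence when a fraction $O(1/(\mu r\kappa^2))$ of each row is corrupted, where $r$, $\mu$ and $\kappa$ are the dimension, the incoherence and the condition number. They leave noisy inliers as an open problem. Guarantees for an anchor-based model with sparse outliers are given in \cite{Kundu}. These two results allow adversarial outliers, and so need most of the distances to be correct.

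Many more outliers can be tolerated if they are random. In robust principal component analysis, dense corruptions with random signs can be corrected \cite{Ganesh}, and consistent estimation is possible with an inlier fraction of order just above $\sqrt{r/n}$ \cite{dOrsi}. These results need each outlier to be symmetric around the true entry, which fails when a faulty measurement is unrelated to the distance. Outliers of the latter kind are standard in angular synchronization, where a spectral method gives an approximate solution from an inlier fraction of order $n^{-1/2}$ \cite{Singer}.

For very noisy inliers, $n^{-1/2}$ is a statistical limit. For accurate inliers it is not, since true distances satisfy algebraic identities that random numbers violate. The question is whether an efficient algorithm can exploit these identities. An analogous question for noiseless linear regression is studied in \cite{Diakonikolas}, where the hardness comes from a growing dimension. In MDS the dimension is fixed. Our contributions are as follows.

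\begin{itemize}
\item We propose an algorithm that works with an inlier fraction $C/\sqrt n$, without logarithmic loss. It identifies all the outliers in the noiseless case, and has the minimax error in the noisy case.
\item We show that an inlier fraction $C\log n/n$ suffices statistically, while estimators of low coordinate degree need $n^{-1/2-o(1)}$ in every dimension $r\geq3$. The lower bound allows exact inliers, and estimators that test algebraic identities exactly. To our knowledge, it is the first such gap for distance geometry with outliers.
\end{itemize}

\subsection{Problem Formulation and Assumptions}

\noindent\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathcal O(r)$ for the orthogonal group. Rigid motions include reflections. The data matrix $X\in\R^{n\times r}$ has rows $x_i^T$, its centered version is $X_c$, and $D^\star_{ij}=\|x_i-x_j\|^2$. The error of an estimate $\widehat X$ is
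$$
\dist(\widehat X,X)=\min_{g\text{ rigid}}\Big(\frac1n\sum_{i=1}^n\|\hat x_i-g(x_i)\|^2\Big)^{1/2}.
$$
For a symmetric $m\times m$ matrix $Y$, let $\mathcal B(Y)=-\frac12JYJ$ with $J=I_m-\frac1m\bm1\bm1^T$. The operator $\mathcal H_r^+$ keeps the positive parts of the $r$ largest eigenvalues. If $\mathcal H_r^+\mathcal B(Y)=U\Lambda U^T$ with $U\in\R^{m\times r}$, then classic MDS returns $\M(Y)=U\Lambda^{1/2}$. For a graph $F$, we denote by $v(F)$, $e(F)$ and $s(F)$ its number of vertices, its number of edges, and the dimension of its cycle space.

\paragraph{Assumption 1.} The points satisfy $\|x_i\|\leq1$ and $\frac1nX_c^TX_c\succeq\lambda I_r$.

\medskip
No general position is required. After centering and scaling, the incoherence assumption of \cite{DengWang} implies Assumption 1 with $\lambda=1/(\mu r\kappa)$.

\paragraph{Assumption 2.} For each pair $e=\{i,j\}$ we observe
$$
D_e=\chi_e(D^\star_e+\varepsilon_e)+(1-\chi_e)Z_e,
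$$
where all the variables $\chi_e,\varepsilon_e,Z_e$ are independent. The indicator $\chi_e$ is Bernoulli with mean $q$. The outlier $Z_e$ has a law $\nu$ with density at most $b$. The $\varepsilon_e$ are identically distributed, have mean zero, and satisfy $|\varepsilon_e|\leq\sigma$, where $n^{-K}\leq\sigma\leq1$.

\medskip
Since $\sigma$ is only an upper bound, exact inliers are included. The pairs with $\chi_e=1$ form the \emph{inlier graph} $G$. The model parameters, including $q$ and $\nu$, are known to the estimator. Throughout, $r,\lambda,b,K$ are fixed and $n$ is sufficiently large. Positive constants $c,C,C_0,\dots$ depend only on $r,\lambda,b,K$, and $c,C$ may change from line to line.

\section{Algorithm}

Algorithm \ref{alg} keeps the decaying threshold and the MDS projection of \cite{DengWang}. In our regime, however, most of the entries that pass a coarse threshold are still outliers. We remove their average effect by setting
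$$
\U_{ij}(\varphi)=\frac1q\Big(\varphi(D_{ij})-(1-q)\int\varphi\,d\nu\Big).
$$
If $|\varphi|\leq a$ and $\varphi$ vanishes outside an interval of length $w$, then
\begin{equation}\label{eq:U}
\E\,\U_{ij}(\varphi)=\E\varphi(D^\star_{ij}+\varepsilon_{ij}),\quad
\Var\U_{ij}(\varphi)\leq\frac{a^2(q+bw)}{q^2},\quad
|\U_{ij}(\varphi)-\E\,\U_{ij}(\varphi)|\leq\frac{2a}q.
\end{equation}

Let $A=54/\sqrt\lambda$, and let $\N(\delta)$ be a maximal $\delta$-separated subset of the ball of radius $3$. A \emph{round at scale $\delta$} takes estimates $(\hat x_j)_{j\in V}$ and produces estimates on a disjoint set $V'$ in two steps. First, each $i\in V'$ is placed by a vote, as in the Hough transform \cite{Duda}:
\begin{equation}\label{eq:vote}
z_i\in\arg\max_{z\in\N(\delta)}\ \frac1{|V|}\sum_{j\in V}\U_{ij}\Big(\bm1\big\{\big|\cdot-\|z-\hat x_j\|^2\big|\leq13\delta\big\}\Big).
\end{equation}
Second, with $\psi(u)=u\bm1\{|u|\leq17A\delta\}$, we form the matrix on $V'$ with zero diagonal and
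\begin{equation}\label{eq:debias}
\widetilde D_{ij}=\|z_i-z_j\|^2+\U_{ij}\big(\psi(\cdot-\|z_i-z_j\|^2)\big),\quad i\neq j.
\end{equation}
The new estimates are the rows of $\M(\widetilde D)$, projected onto the ball of radius $3$.

\begin{algorithm}[!ht]
\caption{RMDS via Voting and Debiased Projections (RMDS-VDP)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $D$, $r$, $q$, $\nu$, $\lambda$, $\sigma$.
\State \textbf{Initialization:} $T=\lceil\log_2(1/\sigma)\rceil$. Split $[n]$ at random into thirds $\Omega_1,\Omega_2,\Omega_3$.
\For{$l=1,2,3$}
\State Draw disjoint random sets $V_0,\dots,V_T\subseteq\Omega_l$ with $|V_k|=\lfloor n/(6(k+1)^2)\rfloor$.
\State Set $V_{T+1}=[n]\setminus\Omega_l$, and $\hat x_j=0$ for $j\in V_0$.
\State For $k=0,\dots,T$, perform a round from $V_k$ to $V_{k+1}$ at scale $\delta_k=\max\{2^{-k},\sigma\}$.
\State Set $\widehat D_{ij}=\|\hat x_i-\hat x_j\|^2$ for all $i,j\in V_{T+1}$.
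\EndFor
\State \textbf{Output:} $\widehat X=\M(\widehat D)$.
\end{algorithmic}
\end{algorithm}

As written, RMDS-VDP runs in polynomial time. With the coarse-to-fine search of Appendix \ref{app:impl}, it needs $O(n^2\log^{2r}n)$ operations and $O(\log n)$ partial eigen-decompositions. Its guarantee is the following.

\begin{theorem}\label{thm:alg}
Suppose Assumptions 1 and 2 hold and $q\geq C_0/\sqrt n$. With probability $1-O(\log n/n)$, the output of RMDS-VDP satisfies
\begin{equation}\label{eq:rate}
\dist(\widehat X,X)\leq C\sigma\sqrt{\frac{q+\sigma}{nq^2}}.
\end{equation}
If the inliers are exact and $\sigma=n^{-K}$ with $K\geq4$, then with the same probability every point is located to within $n^{1/2-K}$ after alignment, and the outliers are precisely the pairs with $\big|D_{ij}-\|\hat x_i-\hat x_j\|^2\big|>n\sigma$.
\end{theorem}

\noindent\textbf{Remark 1.} Only about $C_0\sqrt n$ of the distances at each point have to be correct. For $\sigma\leq q$, the bound is $O(\sigma/\sqrt{nq})$, the order obtained by averaging the inliers at a point. For $\sigma>q$, it is $O(\sigma^{3/2}/(q\sqrt n))$. Both are optimal.

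\begin{proposition}\label{prop}
Let $\lambda\leq1/(10r)$. Suppose $\nu$ has density at least $1/b$ on $[-1,5]$, and the noise has density $\sigma^{-1}\cos^2(\pi u/(2\sigma))$ on $[-\sigma,\sigma]$. For every $q$ and every estimator, there is an $X$ satisfying Assumption 1 such that, with probability at least $1/8$,
$$
\dist(\widehat X,X)\geq c\min\Big\{1,\ \sigma\sqrt{\frac{q+\sigma}{nq^2}}\Big\}.
$$
\end{proposition}

\section{Limits of Recovery}

Without a restriction on the running time, far fewer inliers are enough.

\begin{theorem}\label{thm:stat}
Suppose Assumptions 1 and 2 hold, $\sigma\leq1/n$, and $q\geq C_0\log n/n$. There is an estimator, computable in time $e^{O(n\log n)}$, that satisfies all the conclusions of Theorem \ref{thm:alg}.
\end{theorem}

The order $\log n/n$ is needed to locate every point, since below it $G$ has isolated vertices.

Our main result concerns the range between the two theorems. A function $f(D)$ has \emph{coordinate degree} at most $d$ if it is a sum of bounded measurable functions, each depending on at most $d$ entries of $D$ \cite{Hopkins,Kunisky}. The bound below extends to $L^2$ limits of such sums. No regularity or computability is required of the summands. A summand may check a triangle inequality, test whether a Cayley--Menger determinant is exactly zero, or solve a distance geometry problem on $d$ entries. The class also contains the entries of any degree-$d$ matrix polynomial in an entrywise transform of $D$.

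\begin{theorem}\label{thm:hard}
Let $x_1,\dots,x_n$ be drawn independently from a density bounded by $b$ on the unit ball of $\R^r$. Suppose Assumption 2 holds, possibly with exact inliers, and $\nu$ has density at least $1/b$ on $[-1,5]$. If $r\geq3$, then every $f$ of coordinate degree at most $d$, where $1\leq d\leq n^{1/6}$, satisfies
\begin{equation}\label{eq:hard}
\E\big(f(D)-D^\star_{12}\big)^2\geq\Var(D^\star_{12})-C\big(d^{C}nq^2+n^{-1/5}\big).
\end{equation}
If $r=2$, then \eqref{eq:hard} holds when the noise has a density bounded by $n$. For $r=2$ and any noise, including none, it holds with $n^{4/3}q^2$ in place of $nq^2$.
\end{theorem}

\noindent\textbf{Remark 2.} The constant guess $\E D^\star_{12}$ has error $\Var(D^\star_{12})\geq c$. For $r\geq3$ and $q\leq n^{-1/2-\epsilon}$, degree $n^{c\epsilon}$ gives no asymptotic improvement on this guess. For polylogarithmic degree, the lower bound is within a polylogarithmic factor of Theorem \ref{thm:alg}. The random configuration satisfies Assumption 1 with high probability for a suitable $\lambda$, so the three theorems apply to the same instances.

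\medskip
\noindent\textbf{Remark 3.} Theorem \ref{thm:hard} is unconditional for the stated class of estimators. For general polynomial-time algorithms it is evidence of hardness only, and predictions based on low-degree polynomials are known to fail in some noiseless problems \cite{Zadik,Jia}.

\medskip
\noindent\textbf{Remark 4.} The line behaves differently. Take $r=1$, random points as above, exact inliers, and $q\geq n^{-1+\epsilon}$. For fixed $\ell>1/\epsilon$, with high probability every two vertices are joined by two internally disjoint paths of length $\ell$ in $G$ \cite{Spencer}. Almost surely, a sum $\sum\pm\sqrt{|D_e|}$ along a cycle vanishes only if all its edges are inliers and the signs are the true directions, up to a global sign. Enumerating the cycles of length $2\ell$ therefore recovers $D^\star$ in polynomial time.

\section{Proofs}

Section \ref{sec:lemmas} lists the tools. Theorem \ref{thm:alg}, Proposition \ref{prop} and Theorem \ref{thm:stat} are proved in Sections \ref{sec:alg}--\ref{sec:stat}. Theorem \ref{thm:hard} is proved in Section \ref{sec:hard} for $r\geq3$, and in Section \ref{sec:plane} for $r=2$.

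\subsection{Useful Lemmas}\label{sec:lemmas}

\begin{lemma}[{\cite[Lemma 5.4]{Tu}}]\label{lem:tu}
If $P,\widehat P\in\R^{m\times r}$ and the $r$-th singular value $\sigma_r(P)$ is positive, then
$$
\min_{Q\in\mathcal O(r)}\|\widehat P-PQ\|_F^2\leq\frac{\|\widehat P\widehat P^T-PP^T\|_F^2}{2(\sqrt2-1)\sigma_r(P)^2}.
$$
\end{lemma}

\begin{lemma}[{\cite[Corollary 3.12 and Remark 3.13]{BvH}}]\label{lem:bvh}
Let $N$ be a symmetric $m\times m$ matrix whose entries on and above the diagonal are independent, centered, bounded by $a$, and of variance at most $v$. Then $\PP(\|N\|\geq C\sqrt{mv}+u)\leq me^{-cu^2/a^2}$ for $u\geq0$.
\end{lemma}

Call $V\subseteq[n]$ \emph{regular} if the empirical covariance of $(x_i)_{i\in V}$ is at least $\frac\lambda2I_r$.

\begin{lemma}\label{lem:mds}
Let $V$ be regular, with size $m$, centered data matrix $X_{V,c}$, and squared distance matrix $D_V^\star$. For every symmetric $Y$,
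$$
\min_{Q\in\mathcal O(r)}m^{-1/2}\|\M(Y)-X_{V,c}Q\|_F\leq C\|Y-D^\star_V\|/m.
$$
\end{lemma}

The next lemma adapts the cumulant bound of Schramm and Wein \cite{SW} to coordinate degree and to conditioning. In the setting of Theorem \ref{thm:hard}, put $\omega=(X,\chi,\varepsilon)$ and $y_e=D_e^\star+\varepsilon_e$. We identify a set $H$ of pairs with the graph that it spans.

\begin{lemma}\label{lem:dual}
Let $\G$ be an event determined by $\omega$ with $\PP(\G)\geq\frac12$, and let $|\theta(\omega)|\leq1$. Let $\kappa_H$ be the signed measure on $\R^H$ such that $\int\prod_{e\in H}\varphi_e\,d\kappa_H$ is the joint cumulant, under $\PP(\cdot\mid\G)$, of $\theta$ and the variables $\chi_e\varphi_e(y_e)$, $e\in H$. Let $\|\kappa_H\|_\nu$ be the $L^2(\nu^H)$ norm of $d\kappa_H/d\nu^H$, or infinity if this density does not exist. If $f$ has coordinate degree at most $d$ and variance one, then
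$$
|\Cov(f,\theta)|\leq\Big(2(1-q)^{-d}\sum_{1\leq|H|\leq d}\|\kappa_H\|_\nu^2\Big)^{1/2}+2\sqrt{\PP(\G^c)}.
$$
\end{lemma}

\begin{lemma}[\cite{Good}]\label{lem:replica}
Let $(Y_1^{a},\dots,Y_m^{a})$, $a\in\mathbb Z_m$, be independent copies of a bounded random vector $(Y_1,\dots,Y_m)$, and let $\zeta$ be a primitive $m$-th root of unity. The joint cumulant of $Y_1,\dots,Y_m$ equals $\frac1m\E\prod_{j=1}^m\sum_{a}\zeta^aY_j^{a}$.
\end{lemma}

Lemmas \ref{lem:mds}--\ref{lem:replica} are proved in Appendix \ref{app:lemmas}.

\subsection{Proof for Theorem \ref{thm:alg}}\label{sec:alg}

An estimate on $V$ is \emph{$\delta$-accurate} if there is a rigid motion $g$ such that $\|g(x_i)\|\leq3$ for all $i\in[n]$, and $\|\hat x_j-g(x_j)\|\leq\delta$ for all but $\lambda|V|/64$ indices $j\in V$.

\begin{lemma}\label{lem:round}
Let $V,V'$ be disjoint regular sets and $\delta\in[\sigma,1]$. Fix a $\delta$-accurate estimate on $V$ that is independent of the entries $D_{ij}$ with $i\in V'$. Put
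$$
\Gamma=\frac{|V|q^2}{q+\delta},\qquad\Gamma'=\frac{|V'|q^2}{q+\delta}.
$$
Suppose $|V'|\geq\max\{\sqrt n,q^{-1}\log n\}$, $\Gamma'\geq C_1$, and $\Gamma\geq C_1\log(\Gamma'/\delta)$, with $C_1$ sufficiently large. With probability at least $1-2/n$, a round at scale $\delta$ gives an estimate on $V'$ that has error at most $C\delta/\sqrt{\Gamma'}$ and is $\delta/2$-accurate.
\end{lemma}

\begin{proof}
Replace every $x_i$ by $g(x_i)$. The points now lie in the ball of radius $3$ and have diameter at most $2$. Call $j\in V$ good if $\|\hat x_j-x_j\|\leq\delta$, and put $m=|V'|$.

\medskip
\noindent\textbf{Bounding the voting error.} Fix $i\in V'$, and take $z^\circ\in\N(\delta)$ within $\delta$ of $x_i$. For good $j$, we have $|\|z^\circ-\hat x_j\|^2-D^\star_{ij}|\leq12\delta$. By \eqref{eq:U}, the expected score of $z^\circ$ in \eqref{eq:vote} is at least $1-\lambda/64$.

Now take $z\in\N(\delta)$ with $\rho=\|z-x_i\|\geq A\delta$. The function $h(x)=\|z-x\|^2-\|x_i-x\|^2$ is affine, with gradient of norm $2\rho$. For good $j$, we have $|\|z-\hat x_j\|^2-\|z-x_j\|^2|\leq13\delta$. Hence $j$ contributes to the expected score only if $|h(x_j)|\leq27\delta$. Let $p$ be the fraction of $V$ violating this inequality. If $p<1$, pick $j_0$ satisfying it. Regularity gives
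$$
2\lambda\rho^2\leq\frac1{|V|}\sum_{j\in V}\big(h(x_j)-h(x_{j_0})\big)^2\leq(54\delta)^2+16p\rho^2\leq(\lambda+16p)\rho^2.
$$
So $p\geq\lambda/16$, and the expected score of $z$ is at most $1-3\lambda/64$.

Say that $i$ fails if $\|z_i-x_i\|>A\delta$, and put $\beta=\delta^2/\Gamma'\leq\frac12$. Bernstein's inequality, \eqref{eq:U}, and a union bound over the net give
\begin{equation}\label{eq:fail}
\PP(i\text{ fails})\leq(C/\delta)^re^{-c\Gamma}\leq\beta^5/3.
\end{equation}
Different indices fail independently. The probability that more than $\beta m$ fail is therefore at most $\beta^{4\lceil\beta m\rceil}\leq\max\{m^{-2},2^{-\sqrt m}\}\leq1/n$.

\medskip
\noindent\textbf{Bounding the projection error.} Condition on votes with at most $\beta m$ failures. The entries within $V'$ have not been used. If neither $i$ nor $j$ fails, then $|\|z_i-z_j\|^2-D^\star_{ij}|\leq16A\delta$. An inlier then always passes the threshold in \eqref{eq:debias}, so $\E\widetilde D_{ij}=D^\star_{ij}$. For the other pairs the bias is at most $C$. Thus $\|\E\widetilde D-D^\star_{V'}\|_F\leq Cm\sqrt\beta$. By \eqref{eq:U} and Lemma \ref{lem:bvh}, with probability at least $1-1/n$,
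$$
\|\widetilde D-\E\widetilde D\|\leq\frac{C\delta}q\Big(\sqrt{m(q+\delta)}+\sqrt{\log n}\Big)\leq Cm\sqrt\beta.
$$
Lemma \ref{lem:mds} bounds the error by $C\sqrt\beta$. The motion in that lemma sends all the true points into the ball of radius $2$, so the final projection does not increase the error. By Markov's inequality, the fraction of points with error above $\delta/2$ is at most $C/\Gamma'\leq\lambda/64$.
\end{proof}

Each $V_k$ is a uniformly random set of size at least $cn/\log^2n$. By Hoeffding's inequality for sampling without replacement, all these sets are regular with probability $1-O(1/n)$. Condition on them, and consider one of the three runs. The zero estimate on $V_0$ is $1$-accurate. The estimate on $V_k$ uses only entries within $V_0\cup\dots\cup V_k$.

Since $2^{-k}\leq\delta_k\leq2^{1-k}$ and $k\leq C\log n$, the parameters of round $k$ satisfy
\begin{equation}\label{eq:gamma}
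\Gamma_k\geq\frac{c\min\{nq,2^knq^2\}}{(k+1)^2}\geq cC_0(k+1),\qquad
\frac{\Gamma_k}5\leq\Gamma_k'\leq C(k+1)^2\Gamma_k.
\end{equation}
In particular, $\log(\Gamma_k'/\delta_k)\leq\log\Gamma_k+C(k+1)$. For large $C_0$, Lemma \ref{lem:round} applies inductively to all the rounds. The last one has $\delta_T=\sigma$, and gives the bound \eqref{eq:rate} on $[n]\setminus\Omega_l$.

Every pair lies in one of these three sets. If its two points have errors $u_i,u_j$ in that run, then $|\widehat D_{ij}-D^\star_{ij}|\leq8(u_i+u_j)$. Hence $\|\widehat D-D^\star\|_F/n$ also obeys the bound \eqref{eq:rate}, and Lemma \ref{lem:mds} proves the first claim.

In the exact case, \eqref{eq:rate} is at most $\sigma$. Each point then has error at most $\sqrt n\sigma$, and each squared distance has error at most $n\sigma$. So no inlier is rejected. An outlier is accepted only if $|Z_e-D_e^\star|\leq2n\sigma$, and the probability that this occurs for some $e$ is at most $2bn^{3-K}\leq2b/n$.

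\subsection{Proof for Proposition \ref{prop}}

Let $\phi$ be the noise density. An observation with true value $u\in[0,4]$ has density $(1-q)\nu(y)+q\phi(y-u)$. Keeping one of the two terms in the denominator bounds its Fisher information by
$$
\min\Big\{q\int\frac{(\phi')^2}\phi,\ \frac{bq^2}{1-q}\int(\phi')^2\Big\}\leq I:=\frac{Cq^2}{\sigma^2(q+\sigma)}.
$$
Distribute the first $\lceil n/2\rceil$ points evenly among $\pm e_1/2,\dots,\pm e_r/2$, where $e_1,\dots,e_r$ is the standard basis. Place each other point at $\pm he_1$ with an unknown sign, where $h=c\min\{1,(nI)^{-1/2}\}$. Assumption 1 holds. Flipping one sign changes at most $n$ squared distances, each by at most $8h$. The squared Hellinger distance between the two laws is at most $16nIh^2$, so their total variation distance is at most $1/2$.

By Assouad's lemma \cite[Theorem 2.12]{Tsybakov}, for any estimator of the signs there is a sign vector on which its expected error fraction is at least $1/4$. That fraction is at least $1/8$ with probability at least $1/8$.

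Given $\widehat X$, let $g$ attain $\ell=\dist(\widehat X,X)$, and let $g'$ be the least squares alignment computed from the known first half. The affine map $g-g'$ has root mean square at most $C\ell$ on that half. It is therefore at most $C\ell$ on the unit ball. So $(g')^{-1}(\widehat X)$ has root mean square error at most $C\ell$ without further alignment. Estimate the signs from its first coordinates. Each wrong sign costs an error of at least $h$, which proves the claim.

\subsection{Proof for Theorem \ref{thm:stat}}\label{sec:stat}

Split $[n]$ into random thirds. They and their complements are regular with probability $1-O(1/n)$. For a third $V$ of size $m$, maximize
$$
\binom m2^{-1}\sum_{\{i,j\}\subseteq V}\U_{ij}\Big(\bm1\big\{\big|\cdot-\|z_i-z_j\|^2\big|\leq13\sigma\big\}\Big)
$$
over the $e^{O(n\log n)}$ configurations $z\in\N(\sigma)^V$. Fix a small constant $\eta>0$. Each score deviates from its mean by more than $\eta$ with probability at most $2e^{-c\eta^2n^2q}$. For large $C_0$, no such deviation occurs, with probability $1-O(1/n)$. The true configuration, rounded to the net, has expected score one. So at the maximizer, a fraction at least $1-2\eta$ of the pairs are \emph{matched}, meaning that $|\|z_i-z_j\|^2-D^\star_{ij}|\leq14\sigma$.

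Draw anchors $i_0,\dots,i_r$ independently and uniformly from $V$. Let $P$ and $\widehat P$ have columns $x_{i_a}-x_{i_0}$ and $z_{i_a}-z_{i_0}$, $1\leq a\leq r$. The mean of $\det(P)^2$ is $(r+1)!$ times the determinant of the empirical covariance, and $\|P\|\leq C$. Thus $\sigma_r(P)\geq c$ with probability at least $c$. With probability $1-C\sqrt\eta$, the anchors are pairwise matched, and each is unmatched with at most $\sqrt\eta m$ indices. For small $\eta$, we can fix anchors with all these properties.

Polarization gives $\widehat P^T\widehat P=P^TP+O(\sigma)$. By Lemma \ref{lem:tu}, $\widehat P=QP+O(\sigma)$ for some $Q\in\mathcal O(r)$. If $i$ is matched with all the anchors, polarization also gives
$$
\widehat P^T(z_i-z_{i_0})=P^T(x_i-x_{i_0})+O(\sigma),\quad\text{and hence}\quad z_i-z_{i_0}=Q(x_i-x_{i_0})+O(\sigma).
$$
This holds for all but $(r+1)\sqrt\eta m$ indices. Now subtract from the $z_i$ their centroid. The corresponding rigid motion maps every true point to within $2+C(\sqrt\eta+\sigma)\leq3$ of the origin. The centered estimate is therefore $C\sigma$-accurate.

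Apply Lemma \ref{lem:round} with $V'=[n]\setminus V$ and $\delta=C\sigma$. Its conditions hold, because $\Gamma$ and $\Gamma'$ are of order $nq\geq C_0\log n$. The three results are combined as in Section \ref{sec:alg}.

\subsection{Proof for Theorem \ref{thm:hard} in Dimension $r\geq3$}\label{sec:hard}

With exact inliers, the unconditioned cumulants can have infinite norm. Dense subgraphs force algebraic relations among the lengths, and nearly degenerate simplices make the densities too large. We condition both away, as has been done for low-degree testing problems \cite{Bandeira,Dhawan}. This destroys the independence that makes the cumulants of disconnected graphs vanish, and the main task is to recover enough of that cancellation.

Put $\theta=D^\star_{12}/4$. We may assume $d^Cnq^2\leq c$ for a large $C$ and a small $c$, since otherwise \eqref{eq:hard} is trivial.

\medskip
\noindent\textbf{The good event.} A nonempty graph $F$ is \emph{dense} if $e(F)\geq2v(F)$. A dense graph has $v(F)\geq5$ and $s(F)\geq6$. Let $\vol(p_0,\dots,p_j)$ be the $j$-dimensional volume of the parallelotope spanned by the vectors $p_i-p_0$. For $1\leq j\leq3$, a tuple of $j+1$ points is \emph{degenerate} if its volume is at most $\eta_j$, where
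$$
\eta_1=n^{-3/4},\qquad\eta_2=n^{-8/5},\qquad\eta_3=n^{-10}.
$$
Put $\eta_0=1$. A dense graph or a degenerate tuple is \emph{minimal} if it properly contains no other one. In a minimal degenerate tuple, each point is within $\eta_j/\eta_{j-1}$ of the affine span of the others. For a point with bounded density on a bounded set, this has probability at most
\begin{equation}\label{eq:tube}
C(\eta_j/\eta_{j-1})^{r-j+1}\leq Cn^{-9/4},\ Cn^{-17/10},\ Cn^{-42/5}\quad\text{for }j=1,2,3.
\end{equation}
For three independent such points, we also have
\begin{equation}\label{eq:triple}
\PP\big(\vol(p_0,p_1,p_2)\leq\eta_2\big)\leq C\eta_2^2\,\E\|p_0-p_1\|^{-2}\leq Cn^{-16/5}.
\end{equation}

Let $\G$ be the event that $X$ has no degenerate tuple, and $G$ has no dense subgraph with at most $d$ edges. A union bound gives
\begin{equation}\label{eq:bad}
\PP(\G^c)\leq Cn^{-1/5}+\sum_{v\geq5}(d^4nq^2)^v\leq Cn^{-1/5}+d^4nq^2.
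\end{equation}
In particular, $\PP(\G)^{-(d+1)}\leq2$.

\medskip
\noindent\textbf{Bounding the density of the lengths.} Let $F$ be a connected graph. Consider its configurations with one vertex fixed at the origin, all edges of length at most $2$, and no degenerate tuple. Let $\rho_F$ be the image of Lebesgue measure on this set under the map to the squared edge lengths. It does not depend on the fixed vertex.

\begin{lemma}\label{lem:density}
If $F$ has no dense subgraph, then $\rho_F$ has a density with $\|\rho_F\|_{L^2}^2\leq C^{e(F)}n^{5s(F)/6}$.
\end{lemma}

\begin{proof}
We use induction on $e(F)$. A single edge has a bounded density on $[0,4]$. If $F$ is the union of two smaller connected graphs $F_1,F_2$ with one common vertex, fix that vertex. Dropping the constraints that involve both graphs gives $\rho_F\leq\rho_{F_1}\otimes\rho_{F_2}$, and the bound follows.

Otherwise $F$ is $2$-connected. Its average degree is below $4$, so it has a vertex $i$ of degree $j\in\{2,3\}$. The graph $F-i$ is connected, and $s(F-i)=s(F)-(j-1)$. Fix an admissible configuration of $F-i$, and translate it so that the neighbors of $i$ are at $p_1=0,p_2,\dots,p_j$. We may assume $\eta_{j-1}<\vol(p)\leq16$, since a larger volume leaves no admissible $x_i$.

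Write $x_i=u+w$, with $u$ in the span of the $p_l$ and $w$ orthogonal to it, and put $\tau=\|w\|^2$. The new squared lengths are
$$
\ell_1=\|u\|^2+\tau,\qquad \ell_l=\ell_1+\|p_l\|^2-2\langle p_l,u\rangle,\quad 2\leq l\leq j.
$$
The map $(u,\tau)\mapsto\ell$ is injective, with Jacobian $2^{j-1}\vol(p)$. Lebesgue measure in $x_i$ becomes a constant times $\tau^{(r-j-1)/2}du\,d\tau$. Admissibility forces $\|u\|\leq2$ and $(\eta_j/16)^2\leq\tau\leq4$. The squared $L^2$ norm of the density of $\ell$ is thus at most
$$
\frac C{\vol(p)}\int_{(\eta_j/16)^2}^4\tau^{r-j-1}d\tau\leq\frac{C\log n}{\eta_{j-1}}\leq Cn^{5(j-1)/6}.
$$
The density $\rho_F$ is $\rho_{F-i}$ times the conditional average of these densities, given the lengths in $F-i$. Jensen's inequality completes the induction.
\end{proof}

\noindent\textbf{Cancellation.} Fix $H$ with $1\leq k\leq d$ edges, and put $m=k+1$. Let $\bm\omega=(\omega^a)_{a\in\mathbb Z_m}$ consist of independent \emph{unconditioned} copies of $\omega$. Let $W(\bm\omega)$ be the indicator that all the copies lie in $\G$. By Lemma \ref{lem:replica},
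$$
\kappa_H=\frac{\E[W\Phi]}{m\PP(\G)^m},\qquad
\Phi=\Big(\sum_a\zeta^a\theta(\omega^a)\Big)\bigotimes_{e\in H}\Big(\sum_a\zeta^a\chi_e^a\,\delta_{y_e^a}\Big),
$$
where $\delta_y$ is the unit mass at $y$.

Call a component of $H$ \emph{free} if it avoids the vertices $1,2$ and has no dense subgraph. Let $H_1,\dots,H_t$ be the free components. Let $S_j$ cyclically shift the copy index of the variables $x_i$ for vertices $i$ of $H_j$, and of $\chi_e,\varepsilon_e$ for edges $e$ of $H_j$. These maps commute and preserve the law of $\bm\omega$. Moreover, $S_j$ multiplies $\Phi$ by $\zeta^{\pm e(H_j)}$, which differs from $1$ because $1\leq e(H_j)<m$.

For $g\in\mathbb Z_m^t$, write $S^g=\prod_jS_j^{g_j}$. Let $\mathcal E_j$ be the event that $W(S^g\bm\omega)=0$ and $W(S^{g'}\bm\omega)=1$ for some $g,g'$ that differ only in coordinate $j$. These events are invariant under all the shifts. On the invariant set where $\mathcal E_j$ is the first of them to fail, $W\circ S_j=W$. The integral of $W\Phi$ over that set is therefore zero. With $\mathcal E=\bigcap_j\mathcal E_j$, we obtain the inequality of measures
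\begin{equation}\label{eq:positive}
|\kappa_H|\leq2\sum_{(a_e)\in\mathbb Z_m^H}\E\Big[W\bm1_{\mathcal E}\bigotimes_{e\in H}\chi_e^{a_e}\delta_{y_e^{a_e}}\Big].
\end{equation}

We say that the point $x_i^a$ lies \emph{over} the vertex $i$. On $\mathcal E_j$, some copy in $S^g\bm\omega$ contains a minimal obstruction to $\G$, while no copy in $S^{g'}\bm\omega$ does. So one of the following holds.
\begin{enumerate}
\item[(I)] There are an index $a$ and a minimal dense graph $B_j$ with at most $d$ edges. It contains an edge of $H_j$, and its edges outside the free components belong to $G^a$.
\item[(II)] Among the $mn$ points there is a minimal degenerate tuple with a point over $H_j$ and a point not over $H_j$.
\end{enumerate}
Indeed, an obstruction that uses no variable of $H_j$ is unchanged by $S_j$, and a tuple entirely over $H_j$ is only moved to another copy. We sum over the $2^t$ assignments of types. Fix one, with $t'$ components of type (I) and $t''$ of type (II).

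Also fix $(a_e)$ in \eqref{eq:positive}. Lift each edge $e=\{i,i'\}$ to the edge $\{(i,a_e),(i',a_e)\}$ on the vertex set $[n]\times\mathbb Z_m$. Call the components of the lifted graph, including isolated vertices, \emph{bodies}. They project to edge-disjoint graphs, so $\sum_Fs(F)\leq s(H)$, where $F$ ranges over the bodies. The term in \eqref{eq:positive} vanishes if a body has a dense subgraph. On $W=1$, no body contains a degenerate tuple.

\medskip
\noindent\textbf{Bounding type (I).} There are $m^{t'}$ choices of the indices $a$. Suppose that $t_a\geq1$ components use the index $a$, and let $B$ be the union of their graphs $B_j$. The function $\Delta(F)=2v(F)-e(F)$ satisfies
$$
\Delta(F\cup B_j)=\Delta(F)+\Delta(B_j)-\Delta(F\cap B_j).
$$
By minimality, either $B_j\subseteq F$ or $\Delta(F\cap B_j)\geq0$. Adding the $B_j$ one at a time gives $\Delta(B)\leq0$.

The graph $B\cap H$ has at least $t_a$ components. Each lies in a free component of $H$, or is a subgraph of $G^a$ with at most $d$ edges. On $W=1$ none is dense, so $\Delta(B\cap H)\geq t_a$. Let $u\leq d^2$ be the number of vertices of $B$ outside $H$. Then $B$ has at least $2u+t_a$ edges outside $H$, and all of them belong to $G^a$. The vertices of $B\cup H$ span at most $9d^4$ pairs. The probability that such edges exist is at most
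\begin{equation}\label{eq:typeI}
\sum_{u\geq0}n^u(9d^4q)^{2u+t_a}\leq2n^{-t_a/2}.
\end{equation}
Different copies are independent. So on $W=1$, the conditions (I) imply an event of probability at most $(2mn^{-1/2})^{t'}$ that depends only on the indicators $\chi_e^a$ with $e\notin H$.

\medskip
\noindent\textbf{Bounding type (II).} Let $\mathcal T$ be the event that the conditions (II) hold and no body contains a degenerate tuple. It depends only on the points. Write $\ell_e$ for the squared length of the lifted edge $e$. We claim that
\begin{equation}\label{eq:typeII}
\E\Big[\bm1_{\mathcal T}\bigotimes_{e\in H}\delta_{\ell_e}\Big]\leq C^k(d^8n^{-1/2})^{t''}\bigotimes_F\rho_F.
\end{equation}

Choose tuples $\tau_1,\tau_2,\dots$ greedily. At each step, take the tuple of a type (II) component that no earlier tuple has touched. Let $h_l\geq1$ be the number of type (II) components first touched by $\tau_l$, so that $\sum_lh_l=t''$. Let $u_l$ be the number of points of $\tau_l$ that are neither over $H$ nor in an earlier tuple. Then $u_l+h_l\leq|\tau_l|$. Given $u_l$ and the earlier tuples, there are at most $Cd^8n^{u_l}$ choices for the labels of $\tau_l$.

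Fix the labels of all the tuples. Integrate out the isolated vertices that are in no tuple. At most $6k$ points remain. The law of a body with $v$ points is at most $C^v$ times the law of
$$
(z,\ z+Rw_2,\ \dots,\ z+Rw_v).
$$
Here $z$ is uniform in the unit ball, $R$ is uniform in $\mathcal O(r)$, and the $w_i$ are uniform in the ball of radius $2$, all independently. Make this replacement in every remaining body, at a total cost $C^k$. Retain the constraints that edges have length at most $2$ and that no body contains a degenerate tuple. These constraints and the lengths depend only on the shapes $(w_i)$.

Condition on the shapes, and reveal the motions $(z,R)$ as the tuples meet the bodies. We show that the conditional probability that $\tau_l$ is minimal degenerate is at most
\begin{equation}\label{eq:step}
Cn^{-u_l-h_l/2}.
\end{equation}
The tuple meets a body over an untouched component, whose motion has not been revealed. It also has a point outside that body. Condition on all the other bodies, and split $\tau_l$ into its parts inside and outside this body.

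If one part is a single point, the random translation gives the bound \eqref{eq:tube}. Otherwise the parts are $\{p_0,p_1\}$ and $\{p_2,p_3\}$. Let $\alpha$ be the angle between $p_0-p_1$ and $p_2-p_3$, and let $h$ be the distance from $p_0-p_2$ to their span. The volume is $\|p_0-p_1\|\|p_2-p_3\|h\sin\alpha$. Minimal degeneracy forces $\sin\alpha$ or $h$ to be at most $\sqrt{\eta_3}/\eta_1=n^{-17/4}$. The random rotation bounds the probability of the first event by $Cn^{-17/4}$, and the random translation does the same for the second.

Since $u_l+h_l/2\leq|\tau_l|-\frac12$, this proves \eqref{eq:step} for pairs and quadruples. It also proves it for triples with $u_l+h_l\leq2$. If a triple has $u_l+h_l=3$, its points lie in three distinct unrevealed bodies, and we use \eqref{eq:triple} instead.

Multiply the bounds \eqref{eq:step} and sum over the labels. The factors $n^{u_l}$ cancel. Integrating over the shapes then gives \eqref{eq:typeII}.

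\medskip
\noindent\textbf{Summing over $H$.} The points, the noise, the indicators on $H$, and the indicators outside $H$ are independent. The indicators on $H$ contribute $q^k$ to each term of \eqref{eq:positive}. Convolution with the noise does not increase an $L^2$ norm. Since $\kappa_H$ is supported in $[-1,5]^H$, changing from Lebesgue measure to $\nu^H$ costs at most $b^k$. Combining \eqref{eq:positive}, \eqref{eq:typeI}, \eqref{eq:typeII} and Lemma \ref{lem:density}, we get
\begin{equation}\label{eq:cumulant}
\|\kappa_H\|_\nu^2\leq(Cd^Cq^2)^k\,n^{5s(H)/6-t}.
\end{equation}

Let $v$ be the number of vertices of $H$ other than $1$ and $2$. A component $F$ of $H$ that meets $\{1,2\}$ contributes at most $s(F)=e(F)-v(F)+1$ to the exponent of $n$. Any other component contributes at most $s(F)-1=e(F)-v(F)$, because it is either free or has $s(F)\geq6$. Hence the exponent is at most $k-v$. There are at most $n^v(2k+2)^{2k}$ graphs with given $k$ and $v\leq2k$. Therefore
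$$
\sum_{1\leq|H|\leq d}\|\kappa_H\|_\nu^2\leq\sum_{k\geq1}(Cd^Cnq^2)^k\leq Cd^Cnq^2.
$$
Lemma \ref{lem:dual}, \eqref{eq:bad}, and $(1-q)^{-d}\leq2$ now give
$$
\Cov(f,\theta)^2\leq C(d^Cnq^2+n^{-1/5})\Var f.
$$
For nonconstant $f$, we have $\E(f-4\theta)^2\geq\Var(4\theta)-16\Cov(f,\theta)^2/\Var f$. This proves \eqref{eq:hard}, which is trivial for constant $f$.

\subsection{Proof for Theorem \ref{thm:hard} in the Plane}\label{sec:plane}

\noindent\textbf{Noise with density at most $n$.} Let $\G$ be the whole space. By independence, $\kappa_H=0$ if some component of $H$ avoids $\{1,2\}$. Otherwise, use \eqref{eq:positive} with $W=\bm1_{\mathcal E}=1$. The squared distance from a random point to a fixed point has a bounded density. So the values $y_e$ on a spanning tree of a body $F$ have joint density at most $C^{e(F)}$. Given the points, each other value has density at most $n$. The full density is bounded by $C^{e(F)}n^{s(F)}$, and so is its squared $L^2$ norm. Thus $\|\kappa_H\|_\nu^2\leq(Cd^Cq^2)^kn^{s(H)}$ with $s(H)\leq k-v$, and the summation is unchanged.

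\medskip
\noindent\textbf{Arbitrary noise.} Assume $d^Cn^{4/3}q^2\leq c$. Put $\Delta(F)=3v(F)-2e(F)$, and call a nonempty $F$ dense if $\Delta(F)\leq0$. A dense graph has at least four vertices. Use only pairs and triples, with $\eta_1=n^{-5/4}$ and $\eta_2=n^{-10}$. The estimates of Section \ref{sec:hard} change as follows.
\begin{itemize}
\item The probabilities in \eqref{eq:tube} become $Cn^{-5/2}$ and $Cn^{-35/4}$. They imply \eqref{eq:step} directly, so \eqref{eq:typeII} holds.
\item The bound \eqref{eq:bad} becomes $Cn^{-1/2}+\sum_{v\geq4}(d^3nq^{3/2})^v\leq Cn^{-1/2}+d^Cn^{4/3}q^2$.
\item In Lemma \ref{lem:density}, the average degree is below $3$, so the removed vertex has degree $2$. It costs $C\log n/\eta_1\leq Cn^{4/3}$. Thus $\|\rho_F\|_{L^2}^2\leq C^{e(F)}n^{4s(F)/3}$.
\item The graph $B$ has at least $(3u+t_a)/2$ edges outside $H$. The bound \eqref{eq:typeI} becomes $\sum_un^u(9d^4q)^{(3u+t_a)/2}\leq2n^{-t_a/3}$.
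\end{itemize}
The exponent of $n$ in \eqref{eq:cumulant} is now $\frac43s(H)-\frac23t$. For a component with $w\geq2$ vertices, the quantity $\frac43(w-1)$ is at least $w-\frac23$, and it is at least $w$ when $w\geq4$. A component that avoids $\{1,2\}$ and has $w\leq3$ is free. It follows that the exponent is at most $\frac43k-v$. Summing over $H$ gives $Cd^Cn^{4/3}q^2$, as required.

\section*{Conclusion}

With random outliers and accurate inliers, RMDS has two different thresholds. About $\log n$ correct distances per point determine the configuration. About $\sqrt n$ per point suffice for an efficient algorithm with optimal error, and estimators of low coordinate degree cannot lower this exponent in any dimension $r\geq3$. The same holds in the plane with noise as small as $1/n$.

Two questions remain open. For exact inliers in the plane, our bounds leave a gap between $q=n^{-2/3}$ and $q=n^{-1/2}$. It would also be useful to attain Theorem \ref{thm:alg} without knowing the outlier distribution.

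\begin{thebibliography}{99}
\small
\bibitem{Bandeira} A. S. Bandeira, A. El Alaoui, S. B. Hopkins, T. Schramm, A. S. Wein, and I. Zadik, \emph{The Franz--Parisi criterion and computational trade-offs in high dimensional statistics}, NeurIPS, 2022.
\bibitem{BvH} A. S. Bandeira and R. van Handel, \emph{Sharp nonasymptotic bounds on the norm of random matrices with independent entries}, Ann. Probab., 44 (2016).
\bibitem{Blouvshtein} L. Blouvshtein and D. Cohen-Or, \emph{Outlier detection for robust multi-dimensional scaling}, IEEE Trans. Pattern Anal. Mach. Intell., 41 (2019).
\bibitem{Cayton} L. Cayton and S. Dasgupta, \emph{Robust Euclidean embedding}, ICML, 2006.
\bibitem{DengWang} T. Deng and T. Wang, \emph{Robust multi-dimensional scaling via accelerated alternating projections}, arXiv:2501.02208, 2025.
\bibitem{Dhawan} A. Dhawan, C. Mao, and A. S. Wein, \emph{Detection of dense subhypergraphs by low-degree polynomials}, Random Structures Algorithms, 66 (2025).
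\bibitem{Diakonikolas} I. Diakonikolas, C. Gao, D. M. Kane, J. Lafferty, and A. Pensia, \emph{Information-computation tradeoffs for noiseless linear regression with oblivious contamination}, arXiv:2510.10665, 2025.
\bibitem{Dokmanic} I. Dokmani\'c, R. Parhizkar, J. Ranieri, and M. Vetterli, \emph{Euclidean distance matrices: essential theory, algorithms, and applications}, IEEE Signal Process. Mag., 32 (2015).
\bibitem{dOrsi} T. d'Orsi, C.-H. Liu, R. Nasser, G. Novikov, D. Steurer, and S. Tiegel, \emph{Consistent estimation for PCA and sparse regression with oblivious outliers}, arXiv:2111.02966, 2021.
\bibitem{Duda} R. O. Duda and P. E. Hart, \emph{Use of the Hough transformation to detect lines and curves in pictures}, Comm. ACM, 15 (1972).
\bibitem{Forero} P. A. Forero and G. B. Giannakis, \emph{Sparsity-exploiting robust multidimensional scaling}, IEEE Trans. Signal Process., 60 (2012).
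\bibitem{Ganesh} A. Ganesh, J. Wright, X. Li, E. J. Cand\`es, and Y. Ma, \emph{Dense error correction for low-rank matrices via principal component pursuit}, ISIT, 2010.
\bibitem{Good} I. J. Good, \emph{A new formula for cumulants}, Math. Proc. Cambridge Philos. Soc., 78 (1975).
\bibitem{Hopkins} S. B. Hopkins, \emph{Statistical inference and the sum of squares method}, PhD thesis, Cornell University, 2018.
\bibitem{Jia} H. Jia and A. Vijayaraghavan, \emph{Low-degree method fails to predict robust subspace recovery}, arXiv:2603.02594, 2026.
\bibitem{Kong} L. Kong, C. Qi, and H.-D. Qi, \emph{Classical multidimensional scaling: a subspace perspective, over-denoising, and outlier detection}, IEEE Trans. Signal Process., 67 (2019).
\bibitem{Kundu} C. Kundu, A. Tasissa, and H. Cai, \emph{A dual basis approach for structured robust Euclidean distance geometry}, arXiv:2505.18414, 2025.
\bibitem{Kunisky} D. Kunisky, \emph{Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing}, arXiv:2403.07862, 2024.
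\bibitem{SW} T. Schramm and A. S. Wein, \emph{Computational barriers to estimation from low-degree polynomials}, Ann. Statist., 50 (2022).
\bibitem{Singer} A. Singer, \emph{Angular synchronization by eigenvectors and semidefinite programming}, Appl. Comput. Harmon. Anal., 30 (2011).
\bibitem{Spencer} J. Spencer, \emph{Threshold functions for extension statements}, J. Combin. Theory Ser. A, 53 (1990).
\bibitem{Tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}, Springer, 2009.
\bibitem{Tu} S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, and B. Recht, \emph{Low-rank solutions of linear matrix equations via Procrustes flow}, ICML, 2016.
\bibitem{Zadik} I. Zadik, M. J. Song, A. S. Wein, and J. Bruna, \emph{Lattice-based methods surpass sum-of-squares in clustering}, COLT, 2022.
\end{thebibliography}

\appendix

\section{Implementation Details of the Voting Step}\label{app:impl}

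We count the evaluation of the mass or the first moment of $\nu$ on an interval as one operation. Put $k_*=\lceil2\log_2\log n\rceil$. For $k\leq k_*$, the net $\N(\delta_k)$ has $O(\log^{2r}n)$ points and is searched in full.

The estimates on different blocks use different coordinate frames. After the round that produces the estimate on $V_s$, compute the least squares rigid motion from $(z_i)_{i\in V_s}$ to $(\hat x_i)_{i\in V_s}$. By the proof of Lemma \ref{lem:round}, both have root mean square error $O(\delta_s)$ in their frames. Since $V_s$ is regular, this motion agrees with the true change of frame to within $O(\delta_s)$ on the ball of radius $3$.

For $k>k_*$, an index $i\in V_{k+1}$ first votes against $V_{k_*}$ on the full net. For $s=k_*+1,\dots,k$, we transfer its last winner to the frame of $V_s$. It then votes against $V_s$, searching only the $O(1)$ points of $\N(\delta_s)$ within $C\delta_s$ of the transferred winner. If the previous vote succeeded, these points include the net point nearest to the truth. Any explicit net with separation $c\delta_s$ and covering radius $\delta_s$ serves equally well.

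By \eqref{eq:gamma}, $\Gamma_s/\log n\to\infty$ uniformly for $k_*\leq s\leq T$. The first inequality in \eqref{eq:fail} shows that the whole chain fails with probability $n^{-\omega(1)}$. Given the earlier blocks, the chains of different indices are independent. Since $\beta\geq n^{-2K-1}$, the final bound in \eqref{eq:fail} still holds, and the rest of the proof is unchanged. Each index costs $O(n\log^{2r}n)$ operations, which gives the stated total.

\section{Proofs for Some Useful Lemmas}\label{app:lemmas}

\subsection{Proof for Lemma \ref{lem:mds}}

Put $L=X_{V,c}X_{V,c}^T=\mathcal B(D_V^\star)$ and $E=\mathcal B(Y-D_V^\star)$, so that $\|E\|\leq\frac12\|Y-D_V^\star\|$. By Weyl's inequality, every eigenvalue of $L+E$ that is discarded by $\mathcal H_r^+$ has absolute value at most $\|E\|$. Hence $\mathcal H_r^+(L+E)-L$ has spectral norm at most $2\|E\|$, and its rank is at most $2r$. The claim follows from Lemma \ref{lem:tu} and $\sigma_r(X_{V,c})^2\geq\lambda m/2$.

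\subsection{Proof for Lemma \ref{lem:dual}}

Assume $\E f=0$, and write $\E'$ and $\Cov'$ for the quantities conditioned on $\G$. Cauchy--Schwarz on $\G^c$ gives $|\Cov(f,\theta)|\leq|\Cov'(f,\theta)|+2\sqrt{\PP(\G^c)}$.

Let $\Pi_e$ integrate the coordinate $e$ against $\nu$, and put $f_H=\prod_{e\in H}(I-\Pi_e)\prod_{e\notin H}\Pi_ef$. The Hoeffding decomposition $f=\sum_{|H|\leq d}f_H$ holds pointwise. Also, $\Pi_ef_H=0$ pointwise for $e\in H$. Define the measures
$$
M_H=\E'\bigotimes_{e\in H}\chi_e\delta_{y_e},\qquad M^\theta_H=\E'\Big[\theta\bigotimes_{e\in H}\chi_e\delta_{y_e}\Big].
$$
The outliers remain independent of $\omega$ given $\G$. Integrating them gives $\E'[\theta f]=\sum_H\int f_H\,dM^\theta_H$. In the moment-cumulant formula, grouping by the block that contains $\theta$ gives $M^\theta_H=\sum_{H'\subseteq H}\kappa_{H'}\otimes M_{H\setminus H'}$. Put
$$
F_H(\omega,z_H)=\sum_{H'\cap H=\emptyset}\Big(\prod_{e\in H'}\chi_e\Big)f_{H\cup H'}(z_H,y_{H'}),\qquad g_H(z_H)=\E'F_H(\omega,z_H).
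$$
Since $g_\emptyset=\E'f$ and $\kappa_\emptyset=\E'\theta$, we obtain
\begin{equation}\label{eq:cov}
\Cov'(f,\theta)=\sum_{1\leq|H|\leq d}\int g_H\,d\kappa_H.
\end{equation}

For fixed $\omega$, the terms of
$$
f(D)=\sum_H\Big(\prod_{e\in H}(1-\chi_e)\Big)F_H(\omega,Z_H)
$$
are orthogonal as functions of $Z$. Moreover, $F_H$ does not depend on $(\chi_e)_{e\in H}$. Therefore
$$
1=\E f^2=\sum_H(1-q)^{|H|}\,\E\|F_H(\omega,\cdot)\|^2_{L^2(\nu^H)}\geq(1-q)^d\,\PP(\G)\sum_H\|g_H\|_{L^2(\nu^H)}^2,
$$
where the last step restricts to $\G$ and applies Jensen's inequality. Cauchy--Schwarz in \eqref{eq:cov} completes the proof.

\subsection{Proof for Lemma \ref{lem:replica}}

Put $\widetilde Y_j=\sum_a\zeta^aY_j^a$. By independence and multilinearity, the joint cumulant of any $l$ of these variables is $\sum_a\zeta^{al}$ times that of the corresponding $Y_j$. This factor is zero for $1\leq l<m$, and is $m$ for $l=m$. Only the partition with one block thus contributes to the moment-cumulant expansion of $\E\prod_j\widetilde Y_j$.

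\end{document}
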